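\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Kem}{Kem}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Imitation Learning with Known Dynamics\\ at the Cost of Kemeny's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

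\begin{abstract}
Imitation learning asks for a policy that matches an expert under a reward that
is never observed. We study how many demonstrations this takes when the dynamics
are known and the expert is optimal or nearly so. The decision process need not
be layered in time, and the data may be $N$ episodes or a single trajectory of
length $N$. Our estimator, Gap Matching, normalizes each candidate reward into an
optimality gap and averages that gap along the data. For every reward class, its
error is bounded by an entropy sum in which uncertainty of size $y$ in the value
function is charged $y$, regardless of the horizon. For unrestricted bounded
rewards and deterministic optimal experts, this yields the minimax rate
$\widetilde\Theta(\kappa/N)$. Here $\kappa$ is the largest trace of the successor
representation in episodic tasks and, within a factor of two, the largest Kemeny
constant in continuing tasks. The lower bound can be built on any prescribed
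transient Markov chain. We also obtain error nearly linear in the horizon for
low-rank dynamics with nonlinear rewards.
\end{abstract}

\section{Introduction}

Demonstrations are often easier to collect than a reward function is to write
down. Imitation learning uses them to find a policy whose value is close to the
expert's. Its central difficulty is that errors compound, since one wrong action
can forfeit all later rewards \citep{ross2010}. With $N$ episodes of horizon $H$
and $w$ states per step, the minimax error is of order $wH^2/N$, even when the
expert is optimal \citep{rajaraman2020}. A model of the dynamics helps:
\textsc{Mimic-MD} lowers the error to $wH^{3/2}/N$ for deterministic experts
\citep{rajaraman2020}. For arbitrary deterministic experts, no high-probability
guarantee can improve the exponent $3/2$ \citep{rajaraman2021}.

\citet{rajaraman2021} asked what more can be gained when the dynamics are known
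and the expert is optimal, which is the premise of inverse reinforcement learning
(IRL). They improved the rate for one four-state family and for three-state
models with terminal rewards. Their framework also arranges the states in layers
indexed by time. Many tasks have no layers: states recur, episodes have random
length, or there is only one long demonstration. For these tasks, the standard
guarantees of apprenticeship learning decay as $N^{-1/2}$ and scale with an
effective horizon or a mixing time \citep{abbeel2004,syed2007,zahavy2020}. They
leave open which property of the known dynamics sets the cost of imitating an
optimal expert.

We show that this property is a trace. Start at a state, count the expected
visits to that same state before the episode ends, and add these counts over all
states. The largest such total over policies, $\kappa$, determines the minimax
error $\kappa/N$ up to logarithms. In continuing tasks the corresponding quantity
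is Kemeny's constant \citep{kemeny1960}. No further factor of horizon, mixing
time, or number of actions appears.

\textbf{Our contributions.}
First, we prove a finite-sample bound for arbitrary dynamics and reward classes
(Theorem~\ref{thm:general}). It holds with high probability for all rewards at
once, allows stochastic experts, and adapts to the expert's unknown
suboptimality. One argument covers finite-horizon, discounted, shortest-path, and
average-reward problems.

Second, we show that optimal value functions have sup-norm metric entropy
$\widetilde O(\kappa/y)$ at scale $y$ (Theorem~\ref{thm:entropy} and its proof).
This gives error $\widetilde O(\kappa/N)$ for deterministic optimal experts
(Theorem~\ref{thm:trace}).

Third, for rank-$d_P$ transitions and per-step reward classes of dimension
$d_{\cR}$, we obtain error $\widetilde O((d_P+d_{\cR})H/N)$ for optimal experts,
independently of the numbers of states and actions (Theorem~\ref{thm:lowrank}).

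Fourth, we show that the trace is necessary. Placing a single binary decision in
front of two copies of \emph{any} transient chain creates a problem whose error
is that chain's trace divided by $N$, up to logarithms
(Theorem~\ref{thm:lower}).

These results concern sample complexity. We do not give a polynomial-time
implementation.

\subsection{Related Work}

\textbf{Minimax imitation learning.}
The closest papers are \citet{rajaraman2020,rajaraman2021}. The second reduces
imitation to estimating the expert's value uniformly over rewards. We use that
reduction with a different estimator and on a square-root scale.
\citet{swamy2022} extend the approach of \textsc{Mimic-MD} to function
approximation, and \citet{foster2024} analyze behavior cloning for general policy
classes. We place no class restriction on the expert's stationary policy.

\textbf{Learning with a reward class.}
\citet{syed2007} obtain error of order $\sqrt{\log|\cR|/N}$ for a finite class
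$\cR$ of normalized rewards. In contextual bandits, \citet{joshi2025} improve
this to $\log|\cR|/N$ for optimal experts, with a smooth degradation for
suboptimal ones. They also allow unknown context distributions and adaptive
experts. Multiscale arguments for one-step inverse optimization appear in
\citet{gollapudi2021}. Our contribution concerns many steps with stochastic
transitions.

\textbf{Shaping and normalization.}
Potential-based shaping preserves comparisons between policies \citep{ng1999}.
In maximum-entropy IRL, \citet{vanderlaan2025} show that every member of a
shaping class gives the same value differences, and they select one member by a
statewise affine constraint. Lemma~\ref{lem:gap} is the unregularized form of
this invariance, with a statewise minimum as the normalization.

\textbf{Probabilistic tools.}
We combine chaining \citep{dudley1967} with the multiplicative martingale of
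\citet{donsker1975}, and obtain an optimistic rate in the sense of
\citet{srebro2010}. Random hubs that intercept long paths are a standard device
in graph algorithms \citep{ullman1991}. \citet{avena2018} use spanning forests to
construct small random sets that a Markov chain hits quickly;
Lemma~\ref{lem:hubs} is an elementary variant. The lower bound uses the
eigenvalue argument of \citet{carl1980} and the covering bound of
\citet{alon1997}.

\section{Problem Setup}
\label{sec:setup}

We consider a Markov decision process (MDP) with a finite state space $\cS$ of
size $S\ge2$, a finite action space $\cA$, and a known transition kernel $P$.
Policies are stationary and may be randomized; time can be included in the state.
For a policy $\mu$, let $P_\mu$ be its state transition matrix, and write
\[
(Pf)(s,a):=\sum_{s'}P(s'\mid s,a)f(s'),\qquad
(\mu f)(s):=\sum_a\mu(a\mid s)f(s,a).
\]
The reward belongs to a known class $\cR\subseteq[0,1]^{\cS\times\cA}$. The
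letter $C$ denotes a universal constant that may change between occurrences.

\textbf{Two protocols.}
In the \emph{episodic} protocol, a restart state $o$ is reachable from every
state under every policy. The process starts at $o$, and each return to $o$
begins a new episode. The value $J_r(\mu)$ is the expected total reward of one
episode, and we set $\cZ=\{o\}$.

In the \emph{continuing} protocol, every policy induces a chain with one
recurrent class. Periodicity and transient states are allowed, and the initial
state is arbitrary. The value $J_r(\mu)$ is the long-run average reward, and we
set $\cZ=\cS$.

In both cases let $c$ be the indicator of $\cZ$. An unknown expert $\pi$
generates pairs $x_t=(s_t,a_t)$, $t\ge0$. The learner sees $x_0,\dots,x_{T-1}$,
without rewards, where $T$ is the time of the $(N+1)$th visit to $\cZ$. The data
are therefore $N$ episodes or $N$ consecutive steps, and
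\begin{equation}\label{eq:clock}
\sum_{t<T}c(s_t)=N .
\end{equation}

Put $J_r^\star=\max_\mu J_r(\mu)$ and define the regret
$L_r(\mu)=J^\star_r-J_r(\mu)$. By standard dynamic programming
\citep{bertsekas1991,puterman1994}, there are functions $V_r$, $V_r^\pi$, and
$Q_r^\pi$ satisfying
\begin{align}
V_r(s)&=\max_a\{r(s,a)-J_r^\star c(s)+PV_r(s,a)\},\label{eq:opt}\\
Q_r^\pi&=r-J_r(\pi)c+PV_r^\pi,\qquad V_r^\pi=\pi Q_r^\pi .\label{eq:eval}
\end{align}
We fix one solution of each equation; additive constants may be chosen freely. In
the episodic protocol, the solutions that vanish at $o$ are the usual total
rewards until the episode ends.

\textbf{The trace.}
Let $\tau_z=\min\{t\ge0:s_t=z\}$, and define $\tau_{\cB}$ likewise for a set
$\cB$. Let $G_\mu^z(s,s')$ be the expected number of visits to $s'$ at times
$t<\tau_z$, starting from $s$ and following $\mu$. Our complexity measure is
\[
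\kappa:=\sup_\mu\ \min_{z\in\cZ}\ \tr G_\mu^z .
\]
Diagonal entries outside $z$ are at least one, and
$G^z_\mu(s,s')\le G^z_\mu(s',s')$. Hence
\begin{equation}\label{eq:basic}
\kappa\ge S-1,\qquad \E^\mu_s[\tau_z]\le\tr G_\mu^z .
\end{equation}
If no state can repeat within an episode, then $\kappa=S-1$, however long the
episodes are. A discounted MDP with kernel $P$ becomes episodic by restarting
with probability $1-\gamma$ at each step. Then
$\kappa=\sup_\mu\tr(I-\gamma P_\mu)^{-1}$, the largest trace of the successor
representation \citep{dayan1993}. This is at most $S/(1-\gamma^\ell)$ when every
cycle of the original transition graph has length at least $\ell$.

For continuing tasks, let $1,\lambda_2,\dots,\lambda_S$ be the eigenvalues of
$P_\mu$. Kemeny's constant is $\Kem(\mu)=\sum_{i\ge2}(1-\lambda_i)^{-1}$. For an
irreducible chain it equals the mean time to reach a target drawn from the
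stationary distribution \citep{kemeny1960}. The following relation is a
consequence of classical identities.

\begin{lemma}[Trace and Kemeny's constant]\label{lem:kemeny}
In the continuing protocol,
$\sup_\mu\Kem(\mu)\le\kappa\le2\sup_\mu\Kem(\mu)$.
\end{lemma}

\textbf{Main problem:} Given $P$, $\cR$, and the data, find a policy $\hat\pi$
for which $J_r(\pi)-J_r(\hat\pi)$ is small under the true reward $r$. When the
expert is optimal, this error equals $L_r(\hat\pi)$.

\section{From rewards to gaps}
\label{sec:gaps}

Averaging a candidate reward along the data estimates the expert's value only at
rate $N^{-1/2}$, because the average includes the noise of the transitions. We
first replace the reward by an equivalent one whose noise vanishes when the
expert is optimal.

\subsection{The gap is a normalized reward}

Define the optimality gap
\begin{equation}\label{eq:gap}
g_r(s,a):=V_r(s)-r(s,a)+J_r^\star c(s)-PV_r(s,a).
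\end{equation}
The learner can compute it for every $r$, since $P$ is known. We extend the
notation $J_f(\mu)$ to all real state--action functions $f$.

\begin{lemma}[Normalization preserves regret]\label{lem:gap}
For every $r$, we have $\min_ag_r(s,a)=0$ at every state, and
$L_r(\mu)=J_{g_r}(\mu)$ for every policy $\mu$.
\end{lemma}

This suggests estimating the expert's regret by
\begin{equation}\label{eq:Lhat}
\hat L(r):=\frac1N\sum_{t<T}g_r(x_t).
\end{equation}

\subsection{A Poisson equation for the expert's regret}

Let $\cX=\{(s,a):\pi(a\mid s)>0\}$ be the expert's support, and let $m=|\cX|$.
A deterministic expert has $m=S$. Write $\|\cdot\|$ for the sup norm on $\cX$.
The fluctuations of $\hat L(r)$ are governed by the regret-to-go
\[
W_r(s,a):=V_r(s)-Q_r^\pi(s,a).
\]
This function depends on the unknown expert and is used only in the analysis.

\begin{lemma}[Poisson equation]\label{lem:poisson}
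For every $r$,
\begin{equation}\label{eq:poisson}
W_r-P\pi W_r=g_r-L_r(\pi)\,c .
\end{equation}
Moreover, $\|W_r\|\le\|V_r\|_\infty+3\|V_r^\pi\|_\infty+2$, and for all $r,r'$,
\begin{equation}\label{eq:lip}
\|W_r-W_{r'}\|\le\|V_r-V_{r'}\|_\infty+3\|V^\pi_r-V^\pi_{r'}\|_\infty+2\|r-r'\| .
\end{equation}
\end{lemma}

Let $\cN(y)$ be the smallest number of cells in a partition of $\cR$ such that
$\|W_r-W_{r'}\|\le y$ whenever $r$ and $r'$ share a cell.

\subsection{A few hubs determine a value function}

Since rewards are bounded, a value difference of size $y$ takes about $y$ steps
to accumulate. It is therefore enough to record the value function on a set that
is reached within that time.

\begin{lemma}[Small hitting sets]\label{lem:hubs}
Suppose $\tr G_\mu^z\le\kappa$, and let $u\ge1$. There is a set $\cB\ni z$ such
that
\[
|\cB|\le1+\frac{4\kappa\lceil\log_2(4S)\rceil}{u},
\qquad
\max_s\E_s^\mu[\tau_{\cB}]\le u .
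\]
\end{lemma}

The optimal policy changes with the reward, so the set $\cB$ changes too.
Recording the set costs only $\log S$ per hub, which gives the next result.

\begin{theorem}[Metric entropy via the trace]\label{thm:entropy}
For every $\cR$ and every expert, the additive constants in
\eqref{eq:opt}--\eqref{eq:eval} can be chosen so that
$\sup_r\|W_r\|\le6\kappa$ and
\[
\log\cN(y)\le
\begin{cases}
C\kappa\log^2(2\kappa)/y, & 14\le y\le6\kappa,\\[2pt]
3m\log(56\kappa/y), & 0<y<14 .
\end{cases}
\]
\end{theorem}

\section{A tuning-free algorithm}
\label{sec:alg}

Algorithm~\ref{alg:gap} seeks a policy whose regret is not much larger than the
expert's estimated regret under any candidate reward. Regrets are compared on a
square-root scale, so rewards that explain the data well impose the tightest
constraints. The algorithm needs neither $\kappa$ nor the expert's suboptimality
as input.

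\begin{algorithm}[H]
\caption{\textsc{Gap Matching}}\label{alg:gap}
\begin{algorithmic}[1]
\REQUIRE Data $x_0,\dots,x_{T-1}$, kernel $P$, reward class $\cR$
\STATE \textbf{Normalization:} for $r\in\cR$, solve \eqref{eq:opt} and form $g_r$
by \eqref{eq:gap}
\STATE \textbf{Estimation:} compute $\hat L(r)$ by \eqref{eq:Lhat}
\ENSURE $\displaystyle\hat\pi\in\argmin_\mu\ \sup_{r\in\cR}
\Bigl\{\sqrt{L_r(\mu)}-\sqrt{\hat L(r)}\Bigr\}$
\end{algorithmic}
\end{algorithm}

A minimizer exists because $L_r(\mu)$ is continuous in $\mu$, uniformly in $r$
(Appendix~\ref{app:gap}).

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{A bound for general reward classes}

\begin{theorem}[Finite-sample bound for Gap Matching]\label{thm:general}
Consider either protocol, any class $\cR$, and any expert $\pi$. Let $B>0$
satisfy $B\ge\sup_r\|W_r\|$, and put $y_j=2^{-j}B$ and $y_\infty=0$. Fix
$\delta\in(0,1)$ and $K\in\{1,2,\dots\}\cup\{\infty\}$, and let
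\[
\Gamma_K:=\sum_{j=1}^K\sqrt{y_j\{\log\cN(y_j)+j+\log(1/\delta)\}} .
\]
With probability at least $1-\delta$, simultaneously for all $r\in\cR$,
\[
\sqrt{L_r(\hat\pi)}\le\sqrt{L_r(\pi)}+\frac{150\,\Gamma_K}{\sqrt N}
+3\sqrt{\frac{y_KT}{N}} .
\]
\end{theorem}

\textbf{Proof sketch.}
Changing $W_r$ by $y$ can change each gap along a trajectory by about $y$, so a
direct covering argument loses a factor of the horizon. By \eqref{eq:poisson},
however, the centered change has the form $f-P\pi f$ with $\|f\|\le y$. The sum of
such a function along the chain is at most a small multiple of the sum of its
absolute values, plus a term proportional to $y$ (Lemma~\ref{lem:dv}). Gaps are
nonnegative, so these absolute values are controlled by the regrets themselves.
We chain this inequality over scales, representing each cell by a reward of
nearly minimal regret. Appendix~\ref{app:general} gives the full proof.

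\textbf{Discussion.}
Up to logarithmic factors and the truncation term, the error for an optimal
expert is $\{B+\sup_yy\log\cN(y)\}/N$. A single-scale bound would multiply the
full range $B$ by the entropy at the finest scale. For a finite class, taking
$K=\infty$ gives $CB\log(e|\cR|/\delta)/N$, which has the form of the
contextual-bandit bound of \citet{joshi2025}.

\subsection{Rates for tabular and low-rank models}

We say that $\hat\pi$ has \emph{accuracy} $\varepsilon$ if
\begin{equation}\label{eq:accuracy}
J_r(\pi)-J_r(\hat\pi)\le\varepsilon+2\sqrt{\varepsilon L_r(\pi)}
\qquad\text{for all }r\in\cR .
\end{equation}
In particular, $L_r(\hat\pi)\le\varepsilon$ for every $r\in\cR$ under which the
expert is optimal.

\begin{theorem}[Trace bound]\label{thm:trace}
Consider either protocol with $\cR=[0,1]^{\cS\times\cA}$. With probability at
least $1-\delta$, Gap Matching has accuracy
\[
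\varepsilon=\frac CN\bigl\{\kappa\log^4(2\kappa)+m\log(2\kappa)
+\kappa\log(1/\delta)\bigr\}.
\]
For a deterministic expert, $m\le\kappa+1$, so the middle term can be dropped.
\end{theorem}

Theorem~\ref{thm:general} also applies when the state space is too large for
$\kappa$ to be useful.

\begin{assumption}[Low-rank dynamics]\label{as:lowrank}
The protocol is episodic, and each episode passes through disjoint layers
$\cS_1=\{o\},\cS_2,\dots,\cS_H$ and then restarts. The transition matrix $P_h$,
with rows indexed by $\cS_h\times\cA$, has rank at most $d_P$. For each $h$ and
$u\in(0,1)$, the restrictions of $\cR$ to layer $h$ can be partitioned into at
most $(e/u)^{d_{\cR}}$ sets of sup-norm diameter at most $u$.
\end{assumption}

Finite per-step classes $\cR_h$ satisfy the last condition with
$d_{\cR}=\max_h\log|\cR_h|$. A linear MDP with $d$ features satisfies the
assumption with $d_P=d$ and $d_{\cR}=2d$.

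\begin{theorem}[Low-rank bound]\label{thm:lowrank}
Under Assumption~\ref{as:lowrank}, for every expert, with probability at least
$1-\delta$, Gap Matching has accuracy
\[
\varepsilon=\frac{CH}N\bigl\{d_P\log^3(2H)+d_{\cR}+\log(1/\delta)\bigr\}.
\]
\end{theorem}

\textbf{Comparison to \textsc{Mimic-MD}.}
A layered MDP with $w$ states in each of $H$ steps, preceded by a restart state,
has $\kappa=wH$. In this special case Theorem~\ref{thm:trace} improves
$wH^{3/2}/N$ to $\widetilde O(wH/N)$ for deterministic optimal experts, which
answers the question of \citet{rajaraman2021} for every width and reward. The
lower bounds quoted in the introduction show that both known dynamics and a
restriction on the expert's regret are needed. Beyond layered models, the theorem
gives $\widetilde O(S/N)$ for every acyclic task, and
$\widetilde O(\sup_\mu\Kem(\mu)/N)$ from one trajectory of a continuing task. In
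the low-rank setting, the finite-class bound would give $H^2d_{\cR}/N$ for a
product class, whereas Theorem~\ref{thm:lowrank} is nearly linear in $H$.

\subsection{The trace is necessary}

Let $M$ be any $n\times n$ substochastic matrix with spectral radius below one.
Put $G=(I-M)^{-1}$, and let $\|G\|_\infty$ be its largest row sum. Given
$\cR_0\subseteq[0,1]^n$, let $\fat(y)$ be the fat-shattering dimension of
$\{G\theta:\theta\in\cR_0\}$. This is the largest $k$ for which there are states
$i_1,\dots,i_k$, thresholds $t_1,\dots,t_k$, and rewards $\theta^\sigma\in\cR_0$
with
\begin{equation}\label{eq:shatter}
\sigma_j\{(G\theta^\sigma)(i_j)-t_j\}\ge y
\qquad\text{for all }\sigma\in\{\pm1\}^k,\ j\le k .
\end{equation}

\begin{theorem}[A lower bound from every chain]\label{thm:lower}
Let $y>0$. Suppose $N\ge n$ in the episodic protocol, or
$N\ge n(1+\|G\|_\infty)$ in the continuing protocol. There is an MDP, formed by
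placing one binary decision in front of two copies of $M$, with at most $3n+1$
states and $\kappa\le3\tr G$, and there is a reward class indexed by $\cR_0$,
with the following property. For every learner, some reward $r$ in the class and
some deterministic expert optimal for $r$ satisfy
\[
\Prob\left\{L_r(\hat\pi)\ge\frac{y\fat(y)}{24N}\right\}\ge\frac17 .
\]
If $\cR_0=[0,1]^n$, then $y$ can be chosen so that
$y\fat(y)\ge\tr G/\{C\log^3(2\tr G)\}$.
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $4\le S\le\bar\kappa\le N$. In either protocol, consider all MDPs with at most
$S$ states and $\kappa\le\bar\kappa$, all rewards in $[0,1]$, and all
deterministic optimal experts. The smallest error that can be guaranteed with
probability $9/10$ lies between
\[
\frac{\bar\kappa}{144N}\qquad\text{and}\qquad
\frac{C\bar\kappa\log^4\bar\kappa}{N}.
\]
\end{corollary}

\textbf{Discussion.}
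No lower bound can hold for every individual MDP, since the actions may be
irrelevant. Theorem~\ref{thm:lower} says instead that every chain makes some
decision as hard as its trace predicts. The trace may come from many short-lived
modes or a few long-lived ones, and the rate is the same.

\medskip\noindent\textbf{Conclusion.}
With known dynamics, the cost of imitating an optimal expert is controlled by the
entropy of its regret-to-go, weighted by scale. For unrestricted rewards and
deterministic experts, this cost is $\kappa$ up to logarithms. We leave open the
exact logarithmic factors, whether the term in $m$ is needed for stochastic
optimal experts, and whether the rate is attainable in polynomial time.

\section*{Lay summary}
A learner that copies an expert must guess in situations the expert never showed
it, and a wrong guess can be costly for a long time. If the learner knows how the
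world responds to actions and the expert acts optimally, only a few of these
guesses can be both uncertain and costly. We quantify this tradeoff. The amount
of demonstration needed is set by a single number, which counts how often
situations recur.

\appendix

\section{Normalization and Compression}

\subsection{Proof of Lemma~\ref{lem:kemeny}}
\begin{proof}
Fix $\mu$, let the row vector $\nu$ be its stationary distribution, and put
$D=(I-P_\mu+\one\nu)^{-1}-\one\nu$. Then
\[
(I-P_\mu)D=I-\one\nu,\qquad D\one=0,\qquad \nu D=0,\qquad \tr D=\Kem(\mu).
\]
If $z$ is transient, then $\tr G_\mu^z=\infty$. If $z$ is recurrent, then
\[
\E_s^\mu[\tau_z]=\frac{D(z,z)-D(s,z)}{\nu(z)},\qquad
G_\mu^z(s,s')=D(s,s')-D(z,s')+\nu(s')\E_s^\mu[\tau_z].
\]
Indeed, as functions of $s$, the two sides of each identity vanish at $z$ and
have the same image under $I-P_\mu$ outside $z$. These conditions determine a
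function uniquely, because $z$ is reachable from every state. Taking the trace
gives
\[
\tr G_\mu^z=\Kem(\mu)+\E^\mu_\nu[\tau_z]=\Kem(\mu)+D(z,z)/\nu(z).
\]
In particular, $\tr G_\mu^z\ge\Kem(\mu)$.

For transient $s'$, averaging the formula for $G_\mu^z(s,s')$ over $s\sim\nu$
gives $D(z,s')=0$. Hence $D(s',s')=G_\mu^z(s',s')\ge0$. It follows that
\[
\sum_{z\text{ recurrent}}\nu(z)\tr G_\mu^z
=\Kem(\mu)+\sum_{z\text{ recurrent}}D(z,z)\le2\Kem(\mu).
\]
Thus $\Kem(\mu)\le\min_z\tr G_\mu^z\le2\Kem(\mu)$ for every $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
The first claim restates \eqref{eq:opt}. Let $d_\mu$ be the stationary
state--action measure of $\mu$, scaled so that $\langle d_\mu,c\rangle=1$. In the
episodic protocol, $d_\mu$ counts expected visits during one episode. In both
protocols, therefore, $J_f(\mu)=\langle d_\mu,f\rangle$. Stationarity gives
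$\langle d_\mu,V_r-PV_r\rangle=0$, so
$\langle d_\mu,g_r\rangle=J_r^\star-J_r(\mu)$.

The stationary distribution is unique for every $\mu$ and gives positive mass to
$\cZ$. Hence $d_\mu$ is continuous in $\mu$, which proves the continuity used in
Section~\ref{sec:alg}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}
\begin{proof}
We have $P\pi W_r=PV_r-PV_r^\pi$. By \eqref{eq:eval} and \eqref{eq:gap},
\[
W_r-P\pi W_r=V_r-r+J_r(\pi)c-PV_r=g_r-L_r(\pi)c .
\]
Next put $q_r=r+PV_r^\pi$. Equation~\eqref{eq:eval} gives
$Q_r^\pi=V_r^\pi+q_r-\pi q_r$, so
\[
W_r=V_r-V_r^\pi-q_r+\pi q_r .
\]
The function $\pi q_r$ involves only values of $q_r$ on $\cX$. Both norm bounds
now follow from the triangle inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hubs}}
\begin{proof}
Write $G=G_\mu^z$. Independently of the chain, form a random set $\cB_1$ that
contains $z$ and includes each state $v\ne z$ independently with probability
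$p_v=\min\{1,2G(v,v)/u\}$. Whether or not $p_v=1$, we have
$(1-p_v)G(v,v)\le up_v/2$.

Fix a starting state $s$. For $v\ne z$, let $A_v$ be the event that the chain
visits $v$ and that no state before its first visit to $v$ lies in $\cB_1$. This
event is independent of $\{v\in\cB_1\}$. The events $A_v\cap\{v\in\cB_1\}$ are
disjoint, since each says that $v$ is the first hub reached. Therefore
$\sum_{v\ne z}\Prob(A_v)p_v\le1$.

The chain can visit $v$ before $\tau_{\cB_1}$ only on $A_v\cap\{v\notin\cB_1\}$.
On that event, the strong Markov property and $z\in\cB_1$ bound the expected
number of such visits by $G(v,v)$. Averaging over both the chain and $\cB_1$,
\[
\E[\tau_{\cB_1}]\le\sum_{v\ne z}\Prob(A_v)(1-p_v)G(v,v)\le u/2 .
\]
By Markov's inequality, $\E_s^\mu[\tau_{\cB_1}\mid\cB_1]>u$ with probability at
most $1/2$.

Let $\cB$ be the union of $k=\lceil\log_2(4S)\rceil$ independent copies of
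$\cB_1$. The hitting-time bound fails for some $s$ with probability at most
$S2^{-k}\le1/4$. Also $\E[|\cB|-1]\le2k\kappa/u$, so the size bound fails with
probability at most $1/2$. Some realization satisfies both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}
\begin{proof}
For each policy $\mu$, choose $z(\mu)\in\cZ$ with $\tr G_\mu^{z(\mu)}\le\kappa$.
Let $\pi_r$ be a deterministic policy that attains the maximum in \eqref{eq:opt}.
Choose the constants so that $V_r(z(\pi_r))=0$ and $V_r^\pi(z(\pi))=0$.

Let $\cB$ be any set containing $z(\pi_r)$, and write $\tau=\tau_{\cB}$. Optional
stopping in \eqref{eq:opt} gives, for every reward $r'$,
\begin{equation}\label{eq:stop}
V_{r'}(s)\ge\E_s^{\pi_r}\Bigl[\sum_{t<\tau}\{r'(x_t)-J_{r'}^\star c(s_t)\}
+V_{r'}(s_\tau)\Bigr],
\end{equation}
with equality when $r'=r$. Each summand lies in $[-1,1]$. In the episodic
protocol this holds because $o\in\cB$, so $c(s_t)=0$ for $t<\tau$. In the
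continuing protocol it holds because $J^\star_{r'}\in[0,1]$. For sets containing
$z(\pi)$, the same formula holds with equality for $V_{r'}^\pi$, with $\pi$ and
$J_{r'}(\pi)$ in place of $\pi_r$ and $J_{r'}^\star$.

Taking singleton sets and using \eqref{eq:basic} shows that
$\|V_r\|_\infty\le\kappa$ and $\|V_r^\pi\|_\infty\le\kappa$. By
Lemma~\ref{lem:poisson}, $\|W_r\|\le4\kappa+2\le6\kappa$. Now put $u=y/14$.

\emph{Coarse scales: $u\ge1$.}
Let $\cB_r$ and $\cB_\pi$ be the sets from Lemma~\ref{lem:hubs} for
$(\pi_r,z(\pi_r))$ and $(\pi,z(\pi))$. Assign to $r$ a code consisting of the set
$\cB_r$, the integers $\lfloor V_r/u\rfloor$ on $\cB_r$, and the integers
$\lfloor V_r^\pi/u\rfloor$ on $\cB_\pi$.

Suppose that $r$ and $r'$ have the same code. Subtracting \eqref{eq:stop} for
$r'$ from the equality for $r$ gives
\[
V_r(s)-V_{r'}(s)\le2\E_s^{\pi_r}[\tau_{\cB_r}]+u\le3u .
\]
Since $\cB_r=\cB_{r'}$, we may exchange $r$ and $r'$. Thus
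$\|V_r-V_{r'}\|_\infty\le3u$, and likewise
$\|V_r^\pi-V_{r'}^\pi\|_\infty\le3u$. By \eqref{eq:lip},
$\|W_r-W_{r'}\|\le12u+2\le y$.

Each hub set has at most $b=1+4\kappa\lceil\log_2(4S)\rceil/u$ elements. There
are at most $S^b$ choices of $\cB_r$, and each recorded integer takes at most
$2\kappa/u+2\le4\kappa$ values. Since $S\le\kappa+1$ and $y\le6\kappa$,
\[
\log\cN(y)\le3b\log(4\kappa)\le C\kappa\log^2(2\kappa)/y .
\]

\emph{Fine scales: $u<1$.}
Record $\lfloor V_r/u\rfloor$ and $\lfloor V_r^\pi/u\rfloor$ on $\cS$, and
$\lfloor r/u\rfloor$ on $\cX$. These are $2S+m\le3m$ integers, each taking at
most $4\kappa/u=56\kappa/y$ values. Equal codes imply
$\|W_r-W_{r'}\|\le6u\le y$ by \eqref{eq:lip}.
\end{proof}

\section{Finite-Sample Analysis}

\subsection{A Technical Lemma}

The expert's pairs $(x_t)$ form a Markov chain on $\cX$ with transition operator
$P\pi$.

\begin{lemma}[Cancellation along a trajectory]\label{lem:dv}
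Let $y>0$, $\eta\in(0,1/2]$, and $\ell>0$. Suppose $\|f\|\le y$, and put
$h=f-P\pi f$. With probability at least $1-6e^{-\ell}$,
\[
\Bigl|\sum_{t<T}h(x_t)\Bigr|\le2\eta\sum_{t<T}|h(x_t)|+\frac{y\ell}{\eta}.
\]
\end{lemma}

\begin{proof}
Put $\phi=1+\eta f/y$, which takes values in $[1-\eta,1+\eta]$ on $\cX$. The
process
\[
Z_n=\prod_{t<n}\frac{\phi(x_{t+1})}{P\pi\phi(x_t)}
\]
is a nonnegative martingale with mean one. By Ville's inequality,
$\sup_nZ_n\le e^\ell/3$ with probability at least $1-3e^{-\ell}$. On that event,
since $\phi(x_0)/\phi(x_T)\le3$,
\[
\sum_{t<T}\log\frac{\phi(x_t)}{P\pi\phi(x_t)}
=\log Z_T+\log\frac{\phi(x_0)}{\phi(x_T)}\le\ell .
\]
The inequalities $\log v\ge1-1/v$ and $|1/\phi-1|\le2\eta$ give
\[
\log\frac{\phi}{P\pi\phi}\ge\frac{\phi-P\pi\phi}{\phi}
=\frac{\eta h}{y\phi}\ge\frac\eta y\,(h-2\eta|h|).
\]
Summing proves the upper bound on $\sum_{t<T}h(x_t)$. The lower bound follows by
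applying the same argument to $-f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
We may assume $\Gamma_K<\infty$. Write $L(r)=L_r(\pi)$ and
$e(r)=\hat L(r)-L(r)$. For integers $1\le j\le K$, set
\[
\ell_j=\log\frac{6\cdot2^j\,\cN(y_j)^2}{\delta},\qquad
\epsilon_j=\frac{3y_j\ell_j}N,\qquad
\Lambda=\sum_{j=1}^K\sqrt{\epsilon_j}.
\]
Since $\ell_j\le3\{\log\cN(y_j)+j+\log(1/\delta)\}$, we have
$0<\Lambda\le3\Gamma_K/\sqrt N$.

\emph{Step 1: representatives.}
For each $j$, fix a partition attaining $\cN(y_j)$. In each cell, choose a reward
whose regret $L$ is within $\Lambda^2$ of the infimum over that cell. These
choices do not depend on the data. For $r\in\cR$, let $r_j$ be the representative
of its cell at level $j$. Let $r_0$ be a formal element with $W=g=0$ and
$L=\hat L=0$, which also satisfies \eqref{eq:poisson}. For all $j\ge0$,
\begin{equation}\label{eq:rep}
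\|W_r-W_{r_j}\|\le y_j,\qquad L(r_j)\le L(r)+\Lambda^2 .
\end{equation}
Hence $\|W_{r_j}-W_{r_{j-1}}\|\le3y_j$. As $r$ varies, the pair $(r_j,r_{j-1})$
takes at most $\cN(y_j)^2$ values.

\emph{Step 2: one link.}
For each such pair, apply Lemma~\ref{lem:dv} to $f=W_{r_j}-W_{r_{j-1}}$ with
$y=3y_j$, $\ell=\ell_j$, and
\[
\eta_j=\sqrt{\frac{\epsilon_j}{L(r_j)+L(r_{j-1})+64\Lambda^2}}
\le\frac{\sqrt{\epsilon_j}}{8\Lambda}\le\frac18 .
\]
The number $\eta_j$ is a deterministic function of the pair. All of these events
hold together with probability at least
$1-\sum_j6\cN(y_j)^2e^{-\ell_j}\ge1-\delta$. We work on their intersection.

By \eqref{eq:poisson},
$h=g_{r_j}-g_{r_{j-1}}-\{L(r_j)-L(r_{j-1})\}c$. Equation~\eqref{eq:clock} and the
nonnegativity of the gaps then give
\begin{align*}
\frac1N\sum_{t<T}h(x_t)&=e(r_j)-e(r_{j-1}),\\
\frac1N\sum_{t<T}|h(x_t)|&\le|e(r_j)|+|e(r_{j-1})|+2\{L(r_j)+L(r_{j-1})\}.
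\end{align*}
Lemma~\ref{lem:dv}, the definition of $\eta_j$, and \eqref{eq:rep} imply
\begin{align}
|e(r_j)-e(r_{j-1})|
&\le2\eta_j\{|e(r_j)|+|e(r_{j-1})|\}
+4\eta_j\{L(r_j)+L(r_{j-1})\}+\epsilon_j/\eta_j\notag\\
&\le2\eta_j\{|e(r_j)|+|e(r_{j-1})|\}
+5\sqrt{\epsilon_j}\sqrt{2L(r)+66\Lambda^2}.\label{eq:link}
\end{align}

\emph{Step 3: chaining.}
Fix $r$ and a finite $k\le K$, and put $\bar e=\max_{j\le k}|e(r_j)|$. We have
$e(r_0)=0$ and $\sum_j\eta_j\le1/8$. Summing \eqref{eq:link} therefore gives
$\bar e\le\bar e/2+5\Lambda\sqrt{2L(r)+66\Lambda^2}$, and hence
\[
|e(r_k)|\le15\Lambda\sqrt{L(r)}+82\Lambda^2 .
\]
For $f=W_r-W_{r_k}$, we have $\|f-P\pi f\|\le2y_k$. Thus
$|e(r)-e(r_k)|\le2y_kT/N$ by \eqref{eq:poisson}. Take $k=K$ if $K$ is finite.
Otherwise let $k\to\infty$ and use that $T<\infty$ almost surely. In both cases,
\[
|\hat L(r)-L(r)|\le15\Lambda\sqrt{L(r)}+82\Lambda^2+2y_KT/N .
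\]
For nonnegative numbers, $|a^2-b^2|\le pb+q^2$ implies $|a-b|\le p+q$. This is
immediate if $a+b\le q$, and otherwise follows on dividing by $a+b$.
Consequently,
\[
\mathcal E:=\sup_{r\in\cR}\Bigl|\sqrt{\hat L(r)}-\sqrt{L(r)}\Bigr|
\le25\Lambda+\sqrt{2y_KT/N}.
\]

\emph{Step 4: from estimation to imitation.}
The expert has objective value at most $\mathcal E$ in Algorithm~\ref{alg:gap},
so the minimizer does as well. For every $r\in\cR$,
\[
\sqrt{L_r(\hat\pi)}\le\sqrt{\hat L(r)}+\mathcal E\le\sqrt{L(r)}+2\mathcal E .
\]
Substituting $\Lambda\le3\Gamma_K/\sqrt N$ and $2\sqrt2<3$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}
\begin{proof}
Squaring the conclusion of Theorem~\ref{thm:general} with $K=\infty$ gives
\eqref{eq:accuracy} with $\varepsilon=150^2\Gamma_\infty^2/N$. Moreover,
\begin{equation}\label{eq:split}
\Gamma_\infty\le\sum_{j\ge1}\sqrt{y_j\log\cN(y_j)}+C\sqrt{B\log(e/\delta)} .
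\end{equation}
Take $B=6\kappa$ and apply Theorem~\ref{thm:entropy}. At most $\log_2(6\kappa)$
indices have $y_j\ge14$, and each contributes at most $C\sqrt\kappa\log(2\kappa)$
to the sum. The remaining scales decrease geometrically and contribute at most
$C\sqrt{m\log(2\kappa)}$ in total. Squaring gives the stated value of
$\varepsilon$. For a deterministic expert, $m=S\le\kappa+1$ by \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowrank}}
\begin{proof}
Choose $V_r(o)=V_r^\pi(o)=0$. Both functions then take values in $[0,H]$, so we
may take $B=6H$. Put $U_{r,h}=P_hV_r$ and $U_{r,h}^\pi=P_hV_r^\pi$, which vanish
for $h=H$. On each layer $h\ge2$,
\begin{equation}\label{eq:layer}
V_r=\max_a(r+U_{r,h}),\qquad V_r^\pi=\pi(r+U_{r,h}^\pi).
\end{equation}
Both $U_{r,h}$ and $U_{r,h}^\pi$ lie in the sup-norm ball of radius $H$ in the
column space of $P_h$. By the usual volume argument, this ball has a partition
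into at most $(1+4H/u)^{d_P}$ sets of diameter at most $u$. Put $u=y/14$.

If $u\ge1$, record the cells of $U_{r,h}$ and $U_{r,h}^\pi$ only when $h$ is a
multiple of $\lceil u\rceil$. There are at most $H/u$ such layers. By
\eqref{eq:layer},
\[
\|U_{r,h}-U_{r',h}\|_\infty\le1+\|U_{r,h+1}-U_{r',h+1}\|_\infty ,
\]
and the same holds for $U^\pi$. From any layer, a recorded layer or layer $H$ is
at most $\lceil u\rceil-1$ steps ahead. For equal codes, both pairs of value
functions therefore differ by at most $\lceil u\rceil+u\le3u$. By \eqref{eq:lip},
$\|W_r-W_{r'}\|\le y$, and so
\[
y\log\cN(y)\le28\,d_PH\log(5H).
\]

If $u<1$, record the cells of $U_{r,h}$, $U_{r,h}^\pi$, and the reward at every
layer. Equal codes give value differences of at most $2u$, and hence
$\|W_r-W_{r'}\|\le10u\le y$. Thus
\[
\log\cN(y)\le H\{2d_P\log(5H/u)+d_{\cR}\log(e/u)\}.
\]
In \eqref{eq:split}, the scales with $u\ge1$ contribute at most
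$C\sqrt{d_PH\log^3(2H)}$. The others contribute at most
$C\sqrt{H\{d_P\log(2H)+d_{\cR}\}}$. Squaring completes the proof.
\end{proof}

\section{Lower Bounds}

We use the following consequence of the covering bound of \citet{alon1997}; see
also \citet[Theorem~12.8]{anthony1999}.

\begin{lemma}[Covering by fat shattering]\label{lem:abch}
Let $\mathcal V\subseteq[0,b]^n$ have fat-shattering dimension $\fat(\cdot)$, and
let $0<\alpha\le b$. Then $\mathcal V$ can be covered by at most
\[
\exp\bigl\{C\max(1,\fat(\alpha/4))\log^2(2nb/\alpha)\bigr\}
\]
closed sup-norm balls of radius $\alpha$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $k=\fat(y)$, so that $k\le n\le\tr G$. The first claim is trivial if $k=0$.
Otherwise take $i_j$, $t_j$, and $\theta^\sigma$ as in \eqref{eq:shatter}.

\emph{Step 1: a reference reward.}
The vector $t$ lies in the convex hull of the vectors
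$v^\sigma=((G\theta^\sigma)(i_j))_{j\le k}$. If it did not, some vector $w$ would
satisfy $\langle w,v^\sigma-t\rangle<0$ for all $\sigma$. Choosing $\sigma$ to
match the signs of $w$ contradicts \eqref{eq:shatter}. Hence there is
$\bar\theta\in[0,1]^n$ with $(G\bar\theta)(i_j)=t_j$ for every $j$.

\emph{Step 2: the MDP.}
The states are $o$, decision states $1,\dots,k$, and two copies of the chain
labeled $+$ and $-$. The process starts at $o$. From $o$ it moves to each decision
state with probability $p=1/(2N)$, and otherwise stays at $o$. At decision state
$j$, action $+$ enters the $+$ copy at $i_j$, and action $-$ enters the $-$ copy
at $i_j$. Within a copy the process follows $M$, and the missing mass of each row
leads to $o$. Actions matter only at decision states.

This MDP is valid in both protocols, and every policy has
$\tr G_\mu^o=k+2\tr G\le3\tr G$. The reward indexed by $\theta\in\cR_0$ equals
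$\theta$ on the $+$ copy, $\bar\theta$ on the $-$ copy, and zero elsewhere.

Under a policy $\mu$, the expected reward between consecutive visits to $o$ is
\[
p\sum_{j=1}^k\bigl\{\mu(+\mid j)(G\theta)(i_j)+\mu(-\mid j)\,t_j\bigr\}.
\]
The expected time between these visits does not depend on $\mu$. Under the
hypothesis for the continuing protocol, it is at most
$1+kp(1+\|G\|_\infty)\le3/2$. For the reward $r$ indexed by $\theta^\sigma$, an
optimal expert thus plays $\sigma_j$ at $j$ and $+$ at all other states. In both
protocols,
\begin{equation}\label{eq:lb}
L_r(\mu)\ge\frac{y}{3N}\sum_{j=1}^k\mu(-\sigma_j\mid j).
\end{equation}

\emph{Step 3: unseen decisions.}
Draw $\sigma$ uniformly. The data contain at most $N$ transitions from $o$, so
each decision state $j$ is unvisited with probability at least $1-Np=1/2$.
Flipping $\sigma_j$ does not change the probability of any data set that avoids
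$j$. Given such data, $\sigma_j$ is therefore uniform. It follows that
$Y=\sum_j\hat\pi(-\sigma_j\mid j)$ has mean at least $k/4$.

Since $0\le Y\le k$, we obtain $\Prob(Y\ge k/8)\ge1/7$. The same inequality holds
for some fixed $\sigma$, and \eqref{eq:lb} proves the first claim.

\emph{Step 4: from eigenvalues to shattering.}
Now let $\cR_0=[0,1]^n$ and $\mathcal V=G\cR_0$. Let
$\beta_1\ge\dots\ge\beta_n$ be the moduli of the eigenvalues of $G$. They lie in
$[1/2,\|G\|_\infty]$. Since
\[
\tr G\le\sum_i\beta_i\le(1+\log n)\max_i\,i\beta_i ,
\]
there is an index $i$ such that $\beta=\beta_i$ satisfies
$i\beta\ge\tr G/(1+\log n)$.

Let $E\subseteq\mathbb R^n$ be the real invariant subspace associated with all
eigenvalues of modulus at least $\beta$. Its dimension $q$ is at least $i$, and
$|\det(G|_E)|\ge\beta^q$. Put $\mathcal C=E\cap[-1/2,1/2]^n$, and take a maximal
subset of $G\mathcal C$ whose pairwise sup-norm distances exceed $\beta/4$. The
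translates of $(\beta/2)\mathcal C$ by its points cover $G\mathcal C$. Comparing
volumes in $E$ shows that the subset has at least $2^q\ge2^i$ points.

After translation by $G\one/2$, these points belong to $\mathcal V$. Any two of
them show that $\fat(\beta/32)\ge1$, and a ball of radius $\beta/8$ contains at
most one of them. Apply Lemma~\ref{lem:abch} with $\alpha=\beta/8$ and
$b=\|G\|_\infty$. Since $n\le\tr G$, $b\le\tr G$, and $\beta\ge1/2$, it gives
\[
i\le C\fat(\beta/32)\log^2(2\tr G).
\]
Thus $y=\beta/32$ satisfies $y\fat(y)\ge\tr G/\{C\log^3(2\tr G)\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
The upper bound is Theorem~\ref{thm:trace} with $\delta=1/10$. For the lower
bound, put $n=\lfloor(S-1)/3\rfloor$, $h=\bar\kappa/(3n)\ge1$, and
$M=(1-1/h)I$. Then $G=hI$, $3\tr G=\bar\kappa$, and $n(1+h)\le\bar\kappa\le N$.
With $\cR_0=[0,1]^n$ and $y=h/2$, we have $\fat(y)=n$, so
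$y\fat(y)=\bar\kappa/6$. By Theorem~\ref{thm:lower}, every learner has error at
least $\bar\kappa/(144N)$ on some instance with probability at least $1/7>1/10$.
\end{proof}

\end{document}
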